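\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Whittle Indexability of Beam Scheduling with Multi-Packet Transmissions or Observed Channel States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downlink beam scheduling at a millimeter wave base station that has fewer beams than users and pays both for holding packets and for forming beams. Nalavade, Tomar and Kasbekar analyzed the Whittle indexability of this problem for Bernoulli arrivals and departures, and left open the case of several packets per slot. We prove indexability for two classes of users, each of which contains their model and allows Markov-modulated batch arrivals. In the first, the number of packets that a beam can carry is i.i.d.\ with an arbitrary law, the holding cost is convex and non-decreasing, and the buffer is infinite. In the second, a beam carries at most one packet, but its success probability may depend on an observed Markov chain, the holding cost need only be non-decreasing, and the buffer may be finite. The results hold for the discounted cost whenever it is finite, and for the average cost under a stability condition. None of the three conditions defining the first class can be dropped, for the average cost or for discount factors near one, even if a beam carries at most two packets. For the first class with i.i.d.\ arrivals, we also give an explicit formula for the index of every state. For non-zero traffic and a non-constant holding cost, it shows that the average-cost index is finite in all states if and only if the beam capacity is unbounded.
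\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{illimeter} wave (mmWave) links overcome their high path loss by means of narrow beams. Each beam occupies a radio frequency chain, so a mmWave base station (mBS) in a dense cell can reach only some of its users at a time. Packets for the other users wait in queues. \emph{Beam scheduling} is the choice, in every slot, of the users that receive beams.

This choice is a restless multi-armed bandit problem, and such problems are intractable in general \cite{pt}. Whittle's approach \cite{whittle} is to put a price on service and to rank the users by the price at which serving them stops being worthwhile. The ranking is meaningful when each user is \emph{indexable}, i.e., when raising the price never turns a state in which it is best to idle into one in which it is best to serve.

Nalavade, Tomar and Kasbekar \cite{ntk} applied this approach to beam scheduling. Their main theorem asserts indexability under the average cost for Bernoulli arrivals, an i.i.d.\ Bernoulli channel, a convex non-decreasing holding cost and an infinite buffer. They proposed multi-packet arrivals and departures as future work. Their argument rests on convexity of the value function, which fails once a beam can carry two packets (Remark~\ref{rem:nonconvex}).

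This paper solves that problem and determines how it interacts with three other extensions of the model. Arrivals may be batches modulated by an observed finite Markov chain, and holding costs are non-decreasing. We assume finite cost in the discounted case, and a stability condition in the average case. The contributions are as follows.
\begin{itemize}
\item We prove indexability for every i.i.d.\ law of the beam capacity, when the holding cost is convex and the buffer is infinite. For single-packet beams we prove it with an observed Markov channel, without convexity, and for any buffer size (Theorem~\ref{thm:main}).
\item We show that two-packet beams can destroy indexability when combined with any one of an observed channel, a non-convex cost, or a finite buffer. The examples work for the average cost and for all discount factors close to one (Theorem~\ref{thm:sharp}).
\item For i.i.d.\ arrivals and capacities, a convex cost and an infinite buffer, we find the index of every state explicitly (Theorem~\ref{thm:formula}) and determine when the average-cost index is finite (Theorem~\ref{thm:finite}). This also corrects one part of the statement in \cite{ntk} (Remark~\ref{rem:correction}).
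\end{itemize}
The multi-packet proof uses the fact that service and arrivals commute except when service empties the queue, and that the resulting error term has a favorable sign and monotonicity. The single-packet proof uses a scaling argument.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:dpe}--\ref{sec:threshold} treat the dynamic programming equation, its structure, and threshold policies. Indexability is proved in Section~\ref{sec:index}, and the index is computed in Section~\ref{sec:comp}. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
Surveys of beam scheduling and of restless bandits can be found in \cite{ntk} and \cite{review}, respectively. We first discuss queues served one customer at a time. In \cite{ansell} and \cite{gla}, indices were derived for multi-class M/M/1 and M/G/1 queues with convex holding costs. It is known that the average-cost Whittle index degenerates for such queues, and that a useful index is recovered by rescaling the discounted one \cite{ansell,nm06a}. Finite buffers were studied in \cite{nm06b}, and birth-and-death bandits in \cite{lav}. In \cite{dav}, bandits in a Markovian environment were considered, and indexability was obtained for a queue with abandonments in an observed two-state environment. Our single-packet result is for a slotted queue. It allows any finite environment, batch arrivals and any non-decreasing cost, and does not need threshold policies to be optimal.

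We now turn to batch service. For a fixed capacity $R$, the optimality of threshold policies goes back to \cite{deb}; see also \cite{pp}. The standard argument shows that $V(x+R)-V(x)$ is non-decreasing, where $V$ is the value function. Lemma~\ref{lem:threshold} adapts this idea to a random capacity. The closest indexability results that we know of are in \cite{kla,kal}. In \cite{kla}, indexability and a closed-form index were obtained for a deterministic capacity $R$, arrivals uniform on $\{0,\ldots,R-1\}$ and a linear cost. That index is a special case of Theorem~\ref{thm:formula}. In \cite{bksp}, indexability was studied for Poisson arrivals, a linear cost and a Markov channel. There the transmitter chooses how many packets to send and pays a convex energy cost, so the model differs from ours, in which the channel sets the capacity.

Two general tools are borrowed: propagating inequalities through value iteration \cite{koole}, and the vanishing discount method of \cite{sennott}.

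\section{System Model And Problem Formulation}\label{sec:model}
An mBS with $B$ beams serves $K>B$ users in slots $n=0,1,\ldots$. User $i$ has a queue of length $X_n^i$, a buffer of size $L_i\in\{1,2,\ldots\}\cup\{\infty\}$, and an environment state $Z_n^i$ in a finite set. The mBS observes these and chooses $U_n^i\in\{0,1\}$, where $U_n^i=1$ (active) means that user $i$ gets a beam and $U_n^i=0$ (passive) means that it does not. The beam can carry $S_n^i$ packets, and $A_n^i$ packets arrive at the end of the slot:
\begin{equation*}
X_{n+1}^i=\min\bigl\{L_i,\ (X_n^i-S_n^iU_n^i)^++A_n^i\bigr\}.
\end{equation*}
The variables $S_n^i$ and $A_n^i$ are non-negative integers, revealed after the decision. Given the past, $S_n^i$ and the pair $(A_n^i,Z_{n+1}^i)$ are independent, and their laws depend only on $Z_n^i$. Different users are independent.

User $i$ costs $H_i(X_n^i)+P_iU_n^i$ in slot $n$, where $H_i\ge0$ is non-decreasing and $P_i$ is the cost of a beam. The total cost is to be minimized subject to $\sum_iU_n^i=B$ for all $n$. We consider the expected cost discounted by $\gamma\in(0,1)$, and the long-run (limsup) expected average cost, which we refer to as the case $\gamma=1$.

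As in \cite{whittle,ntk}, we relax the constraint and charge a tax $\lambda$ in each passive slot. The problem then separates over the users, so we drop the index $i$. Up to the constant $\lambda$, the cost per slot of a single user is
\begin{equation}\label{eq:cost}
H(X_n)+\nu U_n,\qquad \nu:=P-\lambda .
\end{equation}
We call $\nu$ the \emph{price}. We study two classes of users.
\begin{itemize}
\item \emph{Class I (multi-packet beams):} (i) the law of $S_n$ does not depend on $Z_n$, (ii) $H$ is convex, and (iii) $L=\infty$.
\item \emph{Class II (single-packet beams):} $S_n\in\{0,1\}$. We write $d(z)=\PP(S_n=1\mid Z_n=z)$.
\end{itemize}
The model of \cite{ntk} has a one-state environment, $S_n\sim\text{Bernoulli}(d)$ and $A_n\sim\text{Bernoulli}(a)$ with $a,d\in(0,1)$, and satisfies (ii) and (iii). It belongs to both classes.

For the criterion $\gamma$ we make the following assumption about the \emph{always-active} policy $U_n\equiv1$.
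\begin{itemize}
\item $(\mathrm A_\gamma)$, for $\gamma<1$: its discounted holding cost $J(x,z)$ is finite for every initial state $(x,z)$.
\item $(\mathrm A_1)$: there is a $z_0$ such that, with $\sigma=\min\{n\ge0:X_n\le S_n,\ Z_n=z_0\}$,
\begin{equation*}
c(x,z):=\E_{x,z}\sum_{n=0}^{\sigma}\bigl(1+H(X_n)\bigr)<\infty\quad\text{for every }(x,z).
\end{equation*}
\end{itemize}

\begin{remark}
The always-active policy minimizes the queue length on every sample path. So for $\gamma<1$, $(\mathrm A_\gamma)$ says only that the optimal cost is finite. In the model of \cite{ntk} with non-constant $H$, $(\mathrm A_1)$ holds whenever some policy has finite average cost. Indeed, $H$ then tends to infinity, so the always-active chain, which is irreducible, must be positive recurrent with a finite stationary mean of $H$.
\end{remark}

\section{Dynamic Programming Equation}\label{sec:dpe}
Let $\E_z$ denote expectation over $(S,A,Z')=(S_0,A_0,Z_1)$ given $Z_0=z$. Define the service and arrival operators
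\begin{equation*}
\cS f(x,z)=\E_zf\bigl((x-S)^+,z\bigr),\qquad \cA f(x,z)=\E_zf\bigl(\min\{L,x+A\},Z'\bigr).
\end{equation*}
The passive and active transition operators are $\cA$ and $\cS\cA$. Monotonicity of a function of $(x,z)$ always refers to $x$, with $z$ fixed. Both operators map non-decreasing functions to non-decreasing functions. We write $\nabla f(x,z)=f(x,z)-f(x-1,z)$ for $x\ge1$, and $\nabla f(0,z)=0$.

For $\nu\le0$, the always-active policy minimizes \eqref{eq:cost} on every sample path. So let $\nu\ge0$. For $\gamma<1$, let $V=V^\gamma_\nu$ be the optimal discounted cost, and put
\begin{equation}\label{eq:GD}
G=\gamma\cA V,\qquad D=G-\cS G .
\end{equation}
Thus $G$ is the future cost as a function of the queue left after transmission, and $D$ is the future cost saved by a beam. We display $\gamma$ and $\nu$ only when needed.

\begin{lemma}\label{lem:disc}
Let $\gamma<1$ and assume $(\mathrm A_\gamma)$. Then $V$ and $G$ are finite, non-negative and non-decreasing, and
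\begin{equation}\label{eq:dpe}
V=H+\min\{G,\ \nu+\cS G\}=H+G-(D-\nu)^+ .
\end{equation}
Every stationary policy attaining the minimum is optimal. Moreover, $V,G,D$ are the pointwise limits of the iterates defined by $G_0=0$ and
\begin{equation}\label{eq:vi}
D_w=G_w-\cS G_w,\qquad V_{w+1}=H+G_w-(D_w-\nu)^+,\qquad G_{w+1}=\gamma\cA V_{w+1}.
\end{equation}
The iterates $V_w$ and $G_w$ are also finite, non-negative and non-decreasing.
\end{lemma}
\begin{IEEEproof}
We use the following standard result \cite{bertsekas}. With countably many states, finitely many actions and non-negative costs, value iteration from zero increases to the optimal cost, the optimal cost solves the Bellman equation, and a stationary policy attaining the minimum there is optimal.

Monotonicity follows by induction from $V_{w+1}=H+\min\{G_w,\nu+\cS G_w\}$. Finiteness is clear if $L<\infty$. If $L=\infty$, then $V\le J+\nu/(1-\gamma)$. Also $\cA J<\infty$, because $J(x+s,z)\ge\gamma\PP_z(S=s)\cA J(x,z)$ for every $s$.
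\end{IEEEproof}

As in \cite{ntk}, the average-cost value function is obtained by letting the discount factor tend to one.

\begin{lemma}\label{lem:avg}
Assume $(\mathrm A_1)$. Then $(\mathrm A_\gamma)$ holds for all $\gamma<1$. Let $b^\gamma_\nu=G^\gamma_\nu(0,z_0)$. There is a net of discount factors tending to $1$ along which the finite limits
\begin{equation*}
V^1_\nu(x,z)=\lim\bigl(V^\gamma_\nu(x,z)-b^\gamma_\nu\bigr),\qquad \eta_\nu=\lim(1-\gamma)b^\gamma_\nu
\end{equation*}
exist for all $\nu\ge0$ and all $(x,z)$. For any such net, define $G^1_\nu,D^1_\nu$ by \eqref{eq:GD} with $\gamma=1$. Then $D^\gamma_\nu\to D^1_\nu$ along the net, and
\begin{equation}\label{eq:acoe}
V^1_\nu+\eta_\nu=H+\min\{G^1_\nu,\ \nu+\cS G^1_\nu\}.
\end{equation}
Every stationary policy attaining this minimum is average-cost optimal.
\end{lemma}
\begin{IEEEproof}
The function $c$ is non-decreasing, by coupling. If $L=\infty$ and $x\ge1$, then $c(x+s,z)\ge\PP_z(S=s)\cA c(x,z)$ for every $s$. Hence $\cA c<\infty$ everywhere, which is also clear if $L<\infty$. The always-active process regenerates after slot $\sigma$. Its cycles last at least one slot and have expected holding cost at most $\cA c(0,z_0)$. This gives $(\mathrm A_\gamma)$.

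Fix $\nu$. Being active through slot $\sigma$ and acting optimally afterwards shows that $V^\gamma\le(1+\nu)c+b^\gamma$. Applying $\gamma\cA$ at $(0,z_0)$ gives
\begin{equation*}
0\le(1-\gamma)b^\gamma\le\kappa:=(1+\nu)\cA c(0,z_0).
\end{equation*}
Let $T$ be the first $n\ge0$ with $Z_n=z_0$, so that $\E_zT\le c(0,z)$. By \eqref{eq:dpe}, $V^\gamma(\cdot,z_0)\ge b^\gamma$. Since costs are non-negative, $V^\gamma(x,z)\ge b^\gamma\E_z\gamma^T$. Using $1-\gamma^T\le(1-\gamma)T$, we obtain
\begin{equation}\label{eq:bounds}
-\kappa\max_{z'}c(0,z')\le V^\gamma(x,z)-b^\gamma\le(1+\nu)c(x,z).
\end{equation}
Tychonoff's theorem now provides the net. By \eqref{eq:bounds} and $\cA c<\infty$, the series defining $\cA(V^\gamma-b^\gamma)(x,z)$ converges uniformly in $\gamma$. We may therefore pass to the limit in $D^\gamma$ and in \eqref{eq:dpe}, which yields \eqref{eq:acoe}.

Since $V^1$ is bounded below, iterating \eqref{eq:acoe} shows that a minimizing policy has average cost at most $\eta$. Conversely, the upper Ces\`aro limit of a non-negative sequence is at least its upper Abel limit. So every policy has average cost at least $\limsup_{\gamma\uparrow1}(1-\gamma)V^\gamma(x,z)\ge\eta$.
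\end{IEEEproof}

All results for $\gamma=1$ below hold for every choice of the net. For $\gamma\in(0,1]$, the \emph{passive set} is
\begin{equation*}
\Pi(\nu)=\{(x,z):D_\nu(x,z)\le\nu\}\quad(\nu>0),\qquad \Pi(\nu)=\emptyset\quad(\nu\le0).
\end{equation*}
Ties are thus resolved as passive at positive prices and as active at price zero. The policy that is passive exactly on $\Pi(\nu)$ is optimal. A user is \emph{Whittle indexable} if $\Pi(\nu)\subseteq\Pi(\nu')$ whenever $\nu<\nu'$. In that case the \emph{index} of a state is
\begin{equation*}
W(x,z)=\inf\{\nu:(x,z)\in\Pi(\nu)\}\in[0,\infty].
\end{equation*}
In terms of the tax, the Whittle index is $P-W$, and the policy of \cite{ntk} serves the $B$ users for which it is smallest. The definition in \cite{ntk} also asks that the passive set exhaust the state space as $\lambda\to-\infty$. This means that $W$ is finite everywhere, and we treat it as a separate property.

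\section{Structural Properties of Value Function}\label{sec:struct}
From now on, $(\mathrm A_\gamma)$ is assumed for the criterion under discussion.

\begin{remark}\label{rem:nonconvex}
In Class I the value function need not be convex. Take $S\equiv2$, $A\equiv0$, $H(x)=x$, $\gamma<1$ and $0<\nu\le\gamma/(1-\gamma)$. Then $V(0)=0$, $V(1)=1+\nu$ and $V(2)=2+\nu$.
\end{remark}

In place of convexity we use a property of the commutator $\cC=\cS\cA-\cA\cS$.

\begin{lemma}\label{lem:comm}
In Class I, if $f$ is non-decreasing and $\cA|f|<\infty$, then $\cC f$ is non-negative and non-increasing.
\end{lemma}
\begin{IEEEproof}
Since $f(0,z)\le\cS f(x,z)\le f(x,z)$, all expectations below are finite. By condition (i), the same variable $S$, independent of $(A,Z')$, can be used in both orders of the operators. Therefore
\begin{align*}
\cC f(x,z)&=\E_z\bigl[f\bigl((x-S)^++A,Z'\bigr)-f\bigl((x+A-S)^+,Z'\bigr)\bigr]\\
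&=\E_z\bigl[f(A,Z')-f\bigl((A-(S-x)^+)^+,Z'\bigr)\bigr].
\end{align*}
Indeed, both integrands vanish if $S\le x$, and they agree term by term if $S>x$. The last integrand is non-negative and non-increasing in $x$.
\end{IEEEproof}

\begin{lemma}\label{lem:rec}
In Class I, the function $h=H-\cS H$ is non-negative and non-decreasing. For $\gamma<1$, with $e_w=D_w-\nu$,
\begin{equation}\label{eq:rec}
D_{w+1}=\gamma\nu+\gamma\cA\bigl[h+\min\{e_w,0\}+\cS(e_w^+)\bigr]-\gamma\,\cC V_{w+1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $x\mapsto H(x^+)$ is convex and non-decreasing on the integers. So $H(x)-H((x-s)^+)$ is non-negative and non-decreasing for each $s$, which proves the first claim. Applying $I-\cS$ to $V_{w+1}=H+G_w-e_w^+$ gives
\begin{equation*}
(I-\cS)V_{w+1}=h+D_w-e_w^++\cS(e_w^+)=h+\nu+\min\{e_w,0\}+\cS(e_w^+).
\end{equation*}
Now use $D_{w+1}=\gamma(I-\cS)\cA V_{w+1}$ and $(I-\cS)\cA=\cA(I-\cS)-\cC$.
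\end{IEEEproof}

\section{Threshold Behavior of Optimal Policy}\label{sec:threshold}
The policy with threshold $t$ is active exactly when the queue length exceeds $t$.

\begin{lemma}\label{lem:threshold}
In Class I, every iterate $D_w$ is non-decreasing, and so is $D^\gamma_\nu$ for $\gamma\in(0,1]$ and $\nu\ge0$. Hence a threshold policy is optimal, with a possibly infinite threshold that depends on $z$.
\end{lemma}
\begin{IEEEproof}
We have $D_0=0$. If $D_w$ is non-decreasing, then so are the three terms in the square brackets in \eqref{eq:rec}. The term $-\cC V_{w+1}$ is non-decreasing by Lemmas~\ref{lem:disc} and \ref{lem:comm}. Thus $D_{w+1}$ is non-decreasing. Let $w\to\infty$, and use Lemma~\ref{lem:avg} for $\gamma=1$.
\end{IEEEproof}

No threshold property will be needed for Class II.

\section{Whittle Indexability}\label{sec:index}
We must control how fast the saving $D_\nu$ grows with the price. We bound its increments in Class I, and its ratio to the price in Class II.

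\begin{lemma}\label{lem:lip}
In Class I, for $\gamma\in(0,1]$ and $0\le\nu<\nu'$,
\begin{equation*}
0\le D_{\nu'}-D_\nu\le\gamma(\nu'-\nu).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\gamma<1$, and mark the iterates at price $\nu'$ with a prime. We prove by induction that
\begin{equation}\label{eq:hyp}
\delta_w:=G'_w-G_w\ \text{ is non-decreasing},\qquad D'_w-D_w\le\gamma(\nu'-\nu).
\end{equation}
Both claims hold for $w=0$. Assume them for $w$, and put $e=D_w-\nu$ and $e'=D'_w-\nu'$. The second claim gives $e'\le e$, and hence
\begin{equation*}
e^+-(e')^+=\min\{e^+,\ e-e'\}.
\end{equation*}
Also $e-e'=\nu'-\nu-\delta_w+\cS\delta_w$. By \eqref{eq:vi},
\begin{equation}\label{eq:min}
V'_{w+1}-V_{w+1}=\delta_w+e^+-(e')^+=\min\bigl\{\delta_w+e^+,\ \cS\delta_w+\nu'-\nu\bigr\}.
\end{equation}
Both entries of the minimum are non-decreasing, by \eqref{eq:hyp} and Lemma~\ref{lem:threshold}. So $V'_{w+1}-V_{w+1}$ is non-decreasing, and so is its image $\delta_{w+1}$ under $\gamma\cA$.

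Next subtract \eqref{eq:rec} at price $\nu$ from \eqref{eq:rec} at price $\nu'$. The expression in square brackets does not increase when $e$ is replaced by $e'\le e$. Therefore
\begin{equation*}
D'_{w+1}-D_{w+1}\le\gamma(\nu'-\nu)-\gamma\,\cC(V'_{w+1}-V_{w+1})\le\gamma(\nu'-\nu),
\end{equation*}
where the last step is Lemma~\ref{lem:comm} applied to \eqref{eq:min}. This proves \eqref{eq:hyp}. Since $\delta_w$ is non-decreasing, we also have $D'_w-D_w=\delta_w-\cS\delta_w\ge0$. Let $w\to\infty$, and use Lemma~\ref{lem:avg} for $\gamma=1$.
\end{IEEEproof}

\begin{lemma}\label{lem:ratio}
In Class II, for $\gamma\in(0,1]$ and every $(x,z)$, the ratio $D_\nu(x,z)/\nu$ is non-increasing in $\nu>0$.
\end{lemma}
\begin{IEEEproof}
Let $\gamma<1$ and $p_w=\nabla G_w/\nu$. In Class II, $D_w/\nu=d(z)p_w$. For $x\ge1$, \eqref{eq:vi} gives
\begin{align*}
\frac{\nabla V_{w+1}(x,z)}{\nu}&=\frac{\nabla H(x)}{\nu}+\Bigl[p_w(x,z)-\bigl(d(z)p_w(x,z)-1\bigr)^+\Bigr]+\bigl(d(z)p_w(x-1,z)-1\bigr)^+,\\
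p_{w+1}(x,z)&=\gamma\,\E_z\Bigl[\frac{\nabla V_{w+1}(x+A,Z')}{\nu};\ x+A\le L\Bigr].
\end{align*}
For $d\in[0,1]$, both $p\mapsto p-(dp-1)^+$ and $p\mapsto(dp-1)^+$ are non-decreasing. The price appears explicitly only in $\nabla H(x)/\nu$, which is non-increasing in $\nu$ because $\nabla H\ge0$. Since $p_0=0$ and $p_w(0,z)=0$, induction shows that each $p_w(x,z)$ is non-increasing in $\nu$. Let $w\to\infty$, and use Lemma~\ref{lem:avg} for $\gamma=1$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1]$. Every user of Class I or Class II that satisfies $(\mathrm A_\gamma)$ is Whittle indexable. Its index is finite in every state if $\gamma<1$. The index is also finite in every state if $\gamma=1$, $L<\infty$, and the expected time for $L$ packets to arrive is finite from every environment state.
\end{theorem}
\begin{IEEEproof}
Let $0<\nu<\nu'$ and suppose that $D_\nu(x,z)\le\nu$. In Class I, Lemma~\ref{lem:lip} gives $D_{\nu'}(x,z)\le\nu+\gamma(\nu'-\nu)\le\nu'$. In Class II, Lemma~\ref{lem:ratio} gives $D_{\nu'}(x,z)/\nu'\le1$. This proves indexability.

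For finiteness we need $D_\nu(x,z)\le\nu$ for large $\nu$. Let $\gamma<1$. In Class I this follows from $D_\nu\le D_0+\gamma\nu$, where the subscript $0$ is the price. If $L<\infty$, it follows from $D\le G\le H(L)/(1-\gamma)$.

In Class II with $L=\infty$, consider the policy that is passive for $m\ge1$ slots and active afterwards. Started from $x$, its queue never exceeds the always-active queue started from $x+m$. Hence
\begin{equation*}
D_\nu(x,z)\le G_\nu(x,z)\le J(x+m,z)+\nu\gamma^m/(1-\gamma),
\end{equation*}
and it suffices to choose $m$ with $\gamma^m<1-\gamma$.

Finally, let $L<\infty$ and let $\bar T$ bound the expected time for $L$ packets to arrive. Let $N^\gamma$ be the discounted cost of the policy that is never active. Under this policy, queues with different initial lengths coincide once $L$ packets have arrived. So $\gamma(I-\cS)\cA N^\gamma\le H(L)\bar T$. For $\nu>H(L)\bar T$ it follows that $N^\gamma$ solves \eqref{eq:GD}--\eqref{eq:dpe}, whose solution on a finite state space is unique. Thus $D^\gamma_\nu\le\nu$ for all $\gamma<1$, and hence for $\gamma=1$.
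\end{IEEEproof}

The simulations in \cite{ntk} use finite buffers, mostly with $a>d$, a case that the analysis there does not include. Such users belong to Class II and satisfy all the hypotheses of the last part of Theorem~\ref{thm:main}.

Class I cannot be enlarged by removing any of its conditions.

\begin{theorem}\label{thm:sharp}
For each of the conditions (i), (ii), (iii), there is a user with $S_n\le2$ that satisfies $(\mathrm A_1)$ and the other two conditions, and that fails to be Whittle indexable for $\gamma=1$ and for every $\gamma<1$ sufficiently close to $1$.
\end{theorem}

The proof is in Section~\ref{sec:examples}. Consider the following four extensions of \cite{ntk}, with modulated batch arrivals allowed throughout: multi-packet beams, observed channel states, non-convex costs, and finite buffers. For $\gamma$ equal or close to $1$, the two theorems decide all sixteen combinations. Indexability is guaranteed precisely for those that do not join the first extension to another one.

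\section{Whittle Index Computation}\label{sec:comp}
In both classes, a finite index can be found by bisection on the price. In Class I with $\gamma<1$, Lemma~\ref{lem:lip} shows that $\nu\mapsto D_\nu(x,z)$ is a contraction of $[0,\infty)$ with modulus $\gamma$. Its unique fixed point is $W(x,z)$, so iterating this map converges geometrically to the index.

With i.i.d.\ arrivals no search is needed. In the rest of this section the user is of Class I with a one-state environment, and we omit $z$. For $1\le y\le x$, let $\E^x_y$ denote expectation under the policy with threshold $x$, started from $X_0=y$. Let $Y_n=(X_n-S_nU_n)^+$, and let $\tau=\min\{n:Y_n=0\}\in[1,\infty]$ be the first slot in which a transmission empties the queue.

\begin{theorem}\label{thm:formula}
Let $\gamma\in(0,1]$. For a Class I user with a one-state environment that satisfies $(\mathrm A_\gamma)$, and for every $x\ge0$,
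\begin{equation}\label{eq:formula}
W(x)=\sum_{y=1}^{x}\PP(S>x-y)\ \E^x_y\Bigl[\sum_{n=1}^{\tau}\gamma^n\,\nabla H(X_n)\Bigr],
\end{equation}
with the convention $0\cdot\infty=0$.
\end{theorem}
\begin{IEEEproof}
Denote the right-hand side by $\Phi^\gamma(x)$. Suppose that $\nu\ge0$ satisfies $D^\gamma_\nu(x)=\nu$, and put $g=\nabla G\ge0$. By Lemma~\ref{lem:threshold}, the passive action attains the minimum in \eqref{eq:dpe} or \eqref{eq:acoe} at all $k\le x$, and the active action attains it at all $k\ge x$. Every two neighboring states therefore share a minimizing action. Taking differences gives
\begin{equation*}
\nabla V(k)=\nabla H(k)+\begin{cases}g(k),&1\le k\le x,\\ \E\, g\bigl((k-S)^+\bigr),&k>x.\end{cases}
\end{equation*}
Moreover $g(0)=0$, and $g(y)=\gamma\,\E\nabla V(y+A)$ for $y\ge1$. Iterating these relations, we get for $1\le y\le x$ and every $m$,
\begin{equation}\label{eq:iter}
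g(y)=\E^x_y\Bigl[\sum_{n=1}^{\min\{\tau,m\}}\gamma^n\nabla H(X_n)\Bigr]+\gamma^m\,\E^x_y\bigl[g(Y_m);\ \tau>m\bigr].
\end{equation}
On the other hand,
\begin{equation*}
\nu=G(x)-\E\, G\bigl((x-S)^+\bigr)=\sum_{y=1}^x\PP(S>x-y)\,g(y).
\end{equation*}
The last term of \eqref{eq:iter} is non-negative. We have thus shown that
\begin{equation}\label{eq:impl}
D^\gamma_\nu(x)=\nu\quad\Longrightarrow\quad\nu\ge\Phi^\gamma(x),
\end{equation}
with equality if that term tends to zero for each $y$.

Let $\gamma<1$ and $\nu=W(x)$, so that $D_\nu(x)=\nu$. The policy with threshold $x$ is then optimal. The last term of \eqref{eq:iter} is at most $\gamma^m\E^x_yG(Y_m)=\gamma^{m+1}\E^x_yV(X_{m+1})$. This is the tail of the convergent cost series of that policy, so it tends to zero. Hence $W(x)=\Phi^\gamma(x)$.

For the average cost, note that $\Phi^\gamma(x)\uparrow\Phi^1(x)$ as $\gamma\uparrow1$, by monotone convergence. If $\nu>\Phi^1(x)$, then $D^\gamma_\nu(x)\le\nu$ for all $\gamma<1$, so $D^1_\nu(x)\le\nu$. If $0<\nu<\Phi^1(x)$, then $D^\gamma_\nu(x)>\nu$ for $\gamma$ near $1$, so $D^1_\nu(x)\ge\nu$, and equality is excluded by \eqref{eq:impl}. Hence $W(x)=\Phi^1(x)$.
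\end{IEEEproof}

The formula simplifies when the queue is long enough to fill any beam. Let $R=\sup\{s:\PP(S=s)>0\}$, and let $Q_n$ be the always-active queue started empty:
\begin{equation*}
Q_0=0,\qquad Q_{n+1}=(Q_n-S_n)^++A_n .
\end{equation*}
The sequence $Q_n$ is stochastically increasing. Under $(\mathrm A_1)$ it converges in law to a finite stationary variable $Q_\infty$.

\begin{theorem}\label{thm:finite}
Under the hypotheses of Theorem~\ref{thm:formula}, the following hold, with $h(y)=H(y)-\E H((y-S)^+)$.
\begin{enumerate}
\item[(a)] If $1\le R\le x$, then
\begin{equation}\label{eq:free}
W(x)=\sum_{n=1}^\infty\gamma^n\,\E\, h(x+Q_n).
\end{equation}
If also $(\mathrm A_1)$ holds, then $(1-\gamma)W^\gamma(x)\to\E\, h(x+Q_\infty)$ as $\gamma\uparrow1$.
\item[(b)] Let $\gamma=1$, let $H$ be non-constant and let $\PP(A>0)>0$. Then $W$ is finite in every state if and only if $R=\infty$.
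\item[(c)] Let $\gamma=1$, let $H$ be strictly increasing and let $\PP(A=1)>0$. Then $W(x)<\infty$ if and only if $x<R$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $\mu=\E S$, and let $\xi$ be independent of all arrivals and capacities, with $\PP(\xi=j)=\PP(S>j)/\mu$ for $0\le j<R$. We claim that for every $m\ge0$,
\begin{equation}\label{eq:law}
\xi+S\,\mathbf 1\{\xi<m\}\ \overset{d}{=}\ \xi+\min\{S,m\}.
\end{equation}
Put $F_m(t)=\sum_{j<m}\PP(S>j)t^j$ and $F=F_R$. Then $\E t^\xi=F/\mu$, $\E t^{\min\{S,m\}}=1-(1-t)F_m$ and $\E t^S=1-(1-t)F$. The generating function of the left side of \eqref{eq:law} is
\begin{equation*}
\bigl(F_m\E t^S+F-F_m\bigr)/\mu=F\bigl(1-(1-t)F_m\bigr)/\mu ,
\end{equation*}
which is that of the right side.

Since $x\ge R$, the policy with threshold $x$ never empties the queue. So \eqref{eq:formula} reads $W(x)=\mu\sum_{n\ge1}\gamma^n\E\nabla H(X_n)$, where $X_0=x-\xi$. We show by induction that $X_n\overset{d}{=}x-\xi+Q_n$. This holds for $n=0$. If a queue has the law of $x-\xi+m$, then after the transmission step it has the law of $x+m-\xi-S\mathbf 1\{\xi<m\}$. By \eqref{eq:law}, this is the law of $x-\xi+(m-S)^+$. Averaging $m$ over the law of $Q_n$ and adding the arrivals completes the induction.

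For $y\ge R$ we have $\mu\,\E\nabla H(y-\xi)=\sum_{j<R}\PP(S>j)\nabla H(y-j)=h(y)$. This proves \eqref{eq:free}. The limit follows because $\E h(x+Q_n)\uparrow\E h(x+Q_\infty)$.

(b), (c) Assumption $(\mathrm A_1)$ implies $R\ge1$. If $x\ge R$ and $\nabla H(x)>0$, then $h(x)>0$, and \eqref{eq:free} gives $W(x)=\infty$. A non-constant convex non-decreasing $H$ has $\nabla H(x)>0$ for all large $x$. This proves both ``only if'' statements.

For the converses, $W(0)=0$, so let $x\ge1$. In each case there is a $k\ge1$ with
\begin{equation*}
\theta:=\PP(A=k)^x\,\PP(S\ge x+k)>0 .
\end{equation*}
Under the policy with threshold $x$, call a slot $n<\tau$ a \emph{visit} if $Y_n\le x$. After a visit, at most $x$ successive batches of size $k$ bring the queue into $(x,x+k]$, and a capacity of at least $x+k$ then empties it. So from each visit, $\tau$ occurs within $x$ slots with probability at least $\theta$. The expected number of visits is therefore at most $x/\theta$.

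Consider the slots after a visit, up to and including the next visit or $\tau$. Either there is only one such slot, or the policy is active in all of them. Since $\nabla H\le H$, the conditional expectation of the sum of $\nabla H(X_n)$ over these slots is at most $\cA c(x)<\infty$. Hence every expectation in \eqref{eq:formula} is at most $x\,\cA c(x)/\theta$.
\end{IEEEproof}

\begin{remark}
Let $S\equiv R$, let $A$ be uniform on $\{0,\ldots,R-1\}$, and let $H(x)=qx$. For $x<R$, the time $\tau$ is geometric with success probability $1-x/R$, so \eqref{eq:formula} gives $W(x)=\gamma qRx/(R-\gamma x)$. For $x\ge R$ and $\gamma<1$, \eqref{eq:free} gives $W(x)=\gamma qR/(1-\gamma)$. These are the indices of \cite[Prop.~8]{kla}.
\end{remark}

\begin{remark}\label{rem:correction}
In the model of \cite{ntk}, $R=1$. If $H$ is strictly increasing and $(\mathrm A_1)$ holds, Theorem~\ref{thm:finite}(c) shows that the average-cost passive set is $\{0\}$ at every positive price. As a direct check, the policy with threshold $t\ge0$ has average cost $\E H(t+Q_\infty)+\nu a/d$, which is smallest at $t=0$ for every $\nu$. Thus the monotonicity asserted in \cite[Theorem~1]{ntk} holds, but the passive set does not grow to the whole state space. This is the degeneracy known for continuous-time queues \cite{ansell,nm06a}, and the rescaled index in Theorem~\ref{thm:finite}(a) is the analogue of the remedy used there. For $H(x)=qx^2$ and $x\ge1$, it equals $dq\bigl(2x-1+2a(1-a)/(d-a)\bigr)$.
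\end{remark}

\section{Non-Indexable Examples}\label{sec:examples}
This section proves Theorem~\ref{thm:sharp}. In each example we give a state and prices $0<\nu<\nu'$ such that, at that state,
\begin{equation*}
\lim_{\gamma\uparrow1}D^\gamma_\nu<\nu\qquad\text{and}\qquad\lim_{\gamma\uparrow1}D^\gamma_{\nu'}>\nu' .
\end{equation*}
This rules out indexability for all $\gamma<1$ close to $1$ and, by Lemma~\ref{lem:avg}, for $\gamma=1$.

\subsection{Observed Channel State}
Let $H(x)=x$, $L=\infty$ and $A\equiv0$. The environment has states $0,1,2$. State $2$ is absorbing. From $0$ or $1$, the next state is $2$ with probability $\epsilon=1/21$, and $1$ otherwise. The capacity is $1$ in state $0$ and $2$ in state $2$. In state $1$ it is $2$ with probability $1/4$, and $0$ otherwise. Conditions (ii) and (iii) hold, and so does $(\mathrm A_1)$ with $z_0=2$.

Fix $\nu$, and let $y\in\{1,2\}$. We have $V(0,z)=0$, and $V(y,2)=y+\nu$ for $\gamma$ near $1$. The common value $G(y)$ of $G(y,0)$ and $G(y,1)$ then satisfies
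\begin{equation*}
G(y)=\gamma\bigl[y+\epsilon\nu+(1-\epsilon)\min\{G(y),\ \nu+\tfrac34G(y)\}\bigr].
\end{equation*}
Solving, and letting $\gamma\uparrow1$,
\begin{equation}\label{eq:ex1}
G(y)=\min\Bigl\{\frac{\gamma(y+\epsilon\nu)}{1-\gamma(1-\epsilon)},\ \frac{\gamma(y+\nu)}{1-\frac34\gamma(1-\epsilon)}\Bigr\}\ \longrightarrow\ \min\bigl\{21y+\nu,\ \tfrac72(y+\nu)\bigr\}.
\end{equation}
Now $D(2,0)=G(2)-G(1)$. At price $5$ its limit is $24.5-21=3.5<5$. At price $14$ its limit is $56-35=21>14$. So condition (i) cannot be dropped.

\begin{remark}
For the discounted cost, the failure also occurs with i.i.d.\ channel states and Bernoulli arrivals. Take $\epsilon=0$ and $\gamma=20/21$ in the exact expression in \eqref{eq:ex1}. Then $D(2,0)$ equals $10/3$ at price $5$ and $20$ at price $14$. Now let $Z_n\in\{0,1\}$ be i.i.d.\ with $\PP(Z_n=0)=\alpha$, and let $A_n\sim\text{Bernoulli}(\alpha)$. The two systems can be coupled to agree through slot $n$ with probability at least $1-2n\alpha$, and slot $n$ costs at most $2+n+\nu$. So $D(2,0)$ changes by $O(\alpha)$, and both strict inequalities persist for small $\alpha>0$.
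\end{remark}

\subsection{Finite Buffer or Non-Convex Holding Cost}
Let $S\equiv2$, let $H(x)=x$ for $x\le6$, and let $H(x)=11$ for $x\ge7$. With $L=7$, conditions (i) and (ii) hold. With $L=\infty$, conditions (i) and (iii) hold. We treat both cases together, for prices $\nu\ge4$.

The environment has states $0$ and $1$, and a deterministic cycle of twelve further states that is never left. From $z\in\{0,1\}$, with probability $0.9$, $3z$ packets arrive and the next state is $1$. Otherwise $7$ packets arrive and the environment moves to the first state of the cycle. The arrivals in the twelve slots of the cycle are
\begin{equation*}
2,2,2,2,2,2,2,2,0,0,0,7 .
\end{equation*}
One passage through the cycle brings $23$ packets and has capacity $24$. Under the always-active policy, a transmission in the twelfth slot eventually empties the queue, and $(\mathrm A_1)$ holds with that state as $z_0$.

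We first check that the optimal cost upon entering the cycle does not depend on the earlier queue length. For $L=7$ this is clear, since the buffer is then full. For $L=\infty$, every passage starts with at least $7$ packets. The queue can be below $7$ only in the last three slots of a passage, and only after at least nine beams in that passage. These beams cost at least $36$, while the later saving is at most $33$. It is therefore optimal never to be active in the cycle, and the cost is $11/(1-\gamma)$.

With $\rho=0.9\gamma$, it follows that $G(y,z)=\rho V(\min\{L,y+3z\},1)+\text{const}$ for $z\in\{0,1\}$. In state $1$, a queue of length at least $7$ cannot fall below $7$, so $V(x,1)$ is constant for $x\ge7$. Put $u(x)=V(7,1)-V(x,1)$ for $x\le6$, and $u(x)=0$ for $x\ge7$. For $3\le x\le6$, \eqref{eq:dpe} becomes
\begin{equation*}
u(x)=11-x+\max\{\rho\,u(x+3),\ \rho\,u(x+1)-\nu\}.
\end{equation*}
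Furthermore,
\begin{align*}
D(1,1)&=\rho\bigl(V(4,1)-V(3,1)\bigr)=\rho\bigl(u(3)-u(4)\bigr),\\
D(1,0)&=\rho\bigl(V(1,1)-V(0,1)\bigr)=\rho\bigl(1+\min\{\nu,D(1,1)\}\bigr).
\end{align*}
These quantities are continuous in $\rho$. Their exact values at $\rho=0.9$ are:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\nu$&$u(6)$&$u(5)$&$u(4)$&$u(3)$&$D(1,1)$&$D(1,0)$\\ \hline
$4$&$5$&$6.5$&$8.85$&$12.5$&$3.285$&$3.8565$\\ \hline
$4.5$&$5$&$6$&$7.9$&$12.5$&$4.14$&$4.626$\\ \hline
\end{tabular}
\end{center}
Since $3.8565<4$ and $4.626>4.5$, the state $(1,0)$ is passive at price $4$ and active at price $4.5$. So neither (ii) nor (iii) can be dropped, and Theorem~\ref{thm:sharp} is proved.

\section{Conclusions And Future Work}\label{sec:concl}
Under a finite-cost or stability assumption, beam scheduling with modulated batch arrivals and non-decreasing holding costs is Whittle indexable in two settings. One has arbitrary i.i.d.\ beam capacities, convex costs and infinite buffers. The other has single-packet beams, and allows observed Markov channels, non-convex costs and finite buffers. The two settings cannot be merged. In the first, with i.i.d.\ arrivals, the index is given by \eqref{eq:formula}.

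These results concern the existence and the value of the index; we have not bounded the gap between the index policy and the optimal policy for $K$ users. Also, our finite-buffer counterexample uses modulated arrivals. We do not know whether a multi-packet user with a finite buffer and a convex cost is always indexable when both its arrivals and its capacities are i.i.d.

\end{document}
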